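# Sampling at the Cutoff: Exact Solutions for Two-Level and Underpowered Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic program for selecting the best $k$ of $K$ arms on a fixed budget is usually approached through heuristics or large-budget limits. We solve it exactly for two models in the Gaussian sequential experiment with a common noise variance. In the first, each mean takes one of two values placed symmetrically about a known baseline. The signal strength is arbitrary, and the prior may be independent or exchangeable. The second model is the weak-signal limit around a known baseline.

In both models, for every $K$, $k$ and number of equal batches, sampling the arm ranked $k$-th or $(k+1)$-th is optimal among designs that give each batch to one arm. With $K-1$ extra batches, this rule is at least as good as any adaptive design. We express the Laplace transform of the optimal value as a double integral. The optimal weak-signal gain is $\chi_k\chi_{K-k}/\chi_{K+1}$ at unit budget, where $\chi_d$ is the mean length of a standard Gaussian vector in $\mathbb R^d$.

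For independent Gaussian priors with a common variance, the rule becomes fully efficient as the total signal-to-noise ratio vanishes and the number of batches grows. With identical priors, $k=1$ and vanishing signal, Thompson sampling on a fixed batch schedule has the same first-order gain as uniform allocation. In that regime, for $K\ge5$, Residual Horizon Optimization secures at least 65% of the optimal gain but stays bounded away from it.

## 1 Introduction

An experimenter comparing many treatments must decide where the next observations will be most useful. The decision matters most when effects are small relative to noise, because the budget runs out long before large-sample guarantees apply.

Che and Namkoong [5] formulate this problem as a dynamic program over Gaussian batch observations. They propose a planning heuristic, Residual Horizon Optimization (RHO), and find that it outperforms Thompson sampling in noisy experiments with many arms. They prove that RHO is at least as good as any static design. Their analysis does not say what the optimal policy does or how much it gains.

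Few problems of this kind have been solved at finite budgets. With noisy observations, the main exact solutions we know cover two arms [1, 9] or a search for a single target [3]. We give exact solutions for any number of arms and any number of selections. The optimal policy is simple: *rank the arms, and sample either of the two arms next to the selection cutoff.*

Our first model has good and bad arms, with means $\pm\Delta$ relative to a known baseline. Consider designs that treat the arms symmetrically and give each equal batch to one arm. Among them, the cutoff rule stochastically maximizes the number of good arms selected. It does so simultaneously for every effect size, number of good arms and horizon, without knowing any of them.

Our second model gives the first-order behavior of any experiment whose means are close to the baseline. It determines the largest possible benefit of adaptivity in underpowered experiments. In both models, the value of the $K$-dimensional control problem reduces to a two-dimensional integral.

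We do not solve the dynamic program for Gaussian priors at a fixed signal-to-noise ratio, or for a fixed number of batches that can be split across arms. For these problems we give explicit upper and lower bounds.

**Paper outline.** Section 2 defines the experiment and the cutoff rule. Section 3 gives the optimal policy and its value. Section 4 applies them to underpowered experiments, and Section 5 compares existing algorithms with the optimum. Related work is in Section 6, and proofs are in the appendices.

## 2 Gaussian Sequential Experiment

There are $K$ arms with unknown means $h_1,\dots,h_K$, measured from a known baseline. We must select a set $\hat A$ of $k$ arms, where $1\le k<K$. Put $m=K-k$, and write $x_{(1)}\ge\dots\ge x_{(K)}$ for the ordered entries of a vector $x$.

A *design* runs for a finite number of epochs. In each epoch it chooses amounts $v_a\ge0$, using past data and private randomness. It then observes independent variables with laws $N(h_av_a,s_a^2v_a)$. Let $X_a$ be the sum of all observations of arm $a$, let $N_a$ be the total amount given to that arm, and put $N=\sum_aN_a$. The design has *budget* $B$ if $N\le B$ always.

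The policies of [5] are the case $v_a=b_t\pi_{t,a}$, with batch size $b_t$ and allocation $\pi_t$. We also allow batch sizes to depend on the data. We take $s_a=1$ until Section 4.2.

A design is *unsplit* with parameters $(T,b)$ if each of its $T$ epochs gives amount $b$ to a single arm. A design is *symmetric* if it begins by relabeling the arms uniformly at random.

**Definition 1 (Cutoff rule).** Given initial scores $x\in\mathbb R^K$, the score of arm $a$ is $x_a$ plus the sum of its observations so far. At each epoch, a cutoff rule ranks the arms by score and gives the batch to the arm of rank $k$ or rank $k+1$. At the end it selects the $k$ highest scores. Ties, and the choice between the two ranks, may be resolved in any way.

## 3 Exactly Solvable Bayesian Experiments

### 3.1 Two models

Both models have an objective of the form

$$J(\pi)=\mathbb E_0\big[e^{-\Delta^2N/2}\,G(x+X,\hat A)\big],\tag{1}$$

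where $\mathbb E_0$ is expectation under $h=0$. Let $\mathcal V(x,B)$ be the supremum of $J$ over all designs with budget $B$.

**Two-level model.** Fix $\Delta>0$. For a set $S$ of good arms, let $h^S_a=\Delta$ for $a\in S$ and $h^S_a=-\Delta$ otherwise. The prior is

$$\nu(S)=w(|S|)\,e^{\langle h^S,x\rangle},$$

where $w\ge0$ is any function scaled so that $\nu$ sums to one. Constant $w$ gives independent arms with arbitrary probabilities in $(0,1)$ of being good. Taking $x=0$ gives every exchangeable prior.

The utility is $\phi(|S\cap\hat A|)$ for a nondecreasing $\phi$. This covers simple regret, selecting only good arms, and selecting at least one good arm. The likelihood ratio of $h^S$ to $0$ is $\exp(\langle h^S,X\rangle-\Delta^2N/2)$. The Bayes utility is therefore (1) with

$$G(x,A)=\sum_Sw(|S|)\,\phi(|S\cap A|)\,e^{\langle h^S,x\rangle}.$$

**Weak-signal model.** Take $\Delta=0$ and $G(x,A)=\sum_{a\in A}x_a$. We write $u(x,B)$ for $\mathcal V(x,B)$ in this case. Section 4 shows how this model arises.

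The models share two identities. First, for a standard normal $Z$ and every arm $a$,

$$\mathbb E\,G(x+\sqrt v\,Ze_a,A)=e^{\Delta^2v/2}\,G(x,A).\tag{2}$$

Second, exchanging $a\in A$ for $j\notin A$ gives

$$G(x,A-a+j)-G(x,A)=\psi(x_j-x_a)\,H_{A,a,j}(x),\tag{3}$$

where $H_{A,a,j}\ge0$ does not involve $x_a$ or $x_j$. In the weak-signal model, $\psi(d)=d$ and $H_{A,a,j}=1$. In the two-level model, sets containing both or neither of $a,j$ cancel. This leaves $\psi(d)=\sinh(\Delta d)/\Delta$ and

$$H_{A,a,j}(x)=2\Delta\sum_{R\subseteq[K]\setminus\{a,j\}}w(|R|+1)\big[\phi(|R\cap A|+1)-\phi(|R\cap A|)\big]\exp\Big(\sum_{c\ne a,j}h^R_cx_c\Big).$$

Write $H(x)$ for this factor when $A$ is the top-$k$ set and $a,j$ have ranks $k,k+1$. It is a continuous function of the ordered scores.

### 3.2 The optimal policy

**Theorem 1.** *In either model, fix $x$, $T$ and $b$.*

1. *Every cutoff rule maximizes $J$ over unsplit $(T,b)$ designs.*
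2. *If $T\ge K$, the common value $J^b_T(x)$ of these rules satisfies*
$$\mathcal V\big(x,(T-K+1)b\big)\le J^b_T(x)\le\mathcal V(x,Tb).$$

See Section A.1 for the proof. The second part says that splitting batches, adapting their sizes and adding reallocation epochs are together worth at most $K-1$ batches.

When $x=0$, the rule does not involve $w$, $\phi$ or $\Delta$. The performance of a symmetric design at $h^S$ equals its Bayes performance under the uniform prior on sets of size $|S|$. Taking $\phi=\mathbf 1\{\cdot\ge r\}$ gives a statement with no prior.

**Corollary 1.** *Let $\pi$ be a symmetric design that is unsplit with parameters $(T,b)$, or has budget $(T-K+1)b$. For every $\Delta>0$, $S$ and $r$, a symmetric $(T,b)$ cutoff rule with $x=0$ satisfies*

$$\mathbb P^{\rm cut}_{h^S}\big(|\hat A\cap S|\ge r\big)\ \ge\ \mathbb P^{\pi}_{h^S}\big(|\hat A\cap S|\ge r\big).$$

### 3.3 The optimal value

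For $y<x_{(k+1)}$ and $z>x_{(k)}$, define

$$p(z)=\#\{i\le k:x_{(i)}<z\},\qquad q(y)=\#\{i>k:x_{(i)}>y\}.$$

Let $x^{y,z}$ have entries $\max(x_{(i)},z)$ for $i<k$ and $\min(x_{(i)},y)$ for $i\ge k$. Let $\bar x_a$ be the point of $[y,z]$ closest to $x_a$. For $\omega>0$, put

$$\alpha_a=\frac{\sinh\omega(\bar x_a-y)}{\sinh\omega(z-y)},\qquad\beta_a=\frac{\sinh\omega(z-\bar x_a)}{\sinh\omega(z-y)}.$$

**Theorem 2.** *In either model, $J_T^{B/T}(x)\to\mathcal V(x,B)$ as $T\to\infty$. For every $x$ and $\lambda>0$, with $\omega=\sqrt{2\lambda+\Delta^2}$,*

$$
\begin{aligned}
&\int_0^\infty\lambda e^{-\lambda B}\,\mathcal V(x,B)\,dB-\max_AG(x,A)\\
&\qquad=\int_{-\infty}^{x_{(k+1)}}\!\int_{x_{(k)}}^\infty\frac{\omega\,p(z)\,q(y)\,H(x^{y,z})}{\sinh\omega(z-y)}\sum_{|A|=k}\ \prod_{a\in A}\alpha_a\prod_{a\notin A}\beta_a\ dz\,dy.
\end{aligned}\tag{4}
$$

See Section A.2 for the proof. The sum over $A$ is the coefficient of $\zeta^k$ in $\prod_a(\beta_a+\zeta\alpha_a)$, so it takes $O(K^2)$ operations to evaluate.

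Let $\chi_d=\sqrt2\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$ be the mean length of a standard Gaussian vector in $\mathbb R^d$. It is increasing in $d$, and $\chi_d\chi_{d+1}=d$.

**Corollary 2.**

1. *In the weak-signal model, $u(0,B)=c_{K,k}\sqrt B$, where*
$$c_{K,k}=\frac{\chi_k\,\chi_{K-k}}{\chi_{K+1}}.$$
*In particular, $c_{K,1}=(1-1/K)\sqrt{2/\pi}$.*

2. *In the two-level model, let $S$ be uniform over sets of size $k$. Let $P^*(B)$ be the supremum of $\mathbb P(\hat A=S)$ over designs with budget $B$. Then*
$$\int_0^\infty\!\lambda e^{-\lambda B}P^*(B)\,dB=\binom Kk^{-1}+2\Delta\omega km\int_0^\infty\!\!\int_0^\infty e^{\Delta[(k-1)z+(m-1)\ell]}\,\frac{\sinh^k\omega\ell\ \sinh^m\omega z}{\sinh^{K+1}\omega(\ell+z)}\,dz\,d\ell.\tag{5}$$
*With $M=\max(k,m)$,*
$$\limsup_{B\to\infty}\frac1B\log\big(1-P^*(B)\big)=-\frac{2\Delta^2M}{(M+1)^2}.$$

See Section A.3 for the proof.

## 4 Underpowered Experiments

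### 4.1 Locally optimal designs

We now let $h$ be any vector. Near the baseline, one number describes the performance of a symmetric design in every direction:

$$\operatorname{slope}(\pi)=\mathbb E_0\sum_{a\in\hat A}X_a.$$

Write $\bar h$ for the average of the means, and set

$$\varepsilon_T=\min\Big\{1,\ \frac{K-1}T,\ 2\sqrt{\frac{k+2}T}\Big\}.$$

**Theorem 3.** *For every symmetric design with budget $B$, every $h\in\mathbb R^K$ and every arm $a$,*

$$\Big|\mathbb P_h(a\in\hat A)-\frac kK-\frac{\operatorname{slope}(\pi)}{K-1}(h_a-\bar h)\Big|\le B\|h\|_\infty^2.$$

*The supremum of the slope over these designs is $c_{K,k}\sqrt B$. A symmetric cutoff rule with $x=0$ and $T$ equal batches has slope at least $c_{K,k}\sqrt{(1-\varepsilon_T)B}$.*

See Section B.1 for the proof. For fixed $k$, the loss from batching vanishes uniformly in the number of arms.

Uniform allocation has slope $e_{K,k}\sqrt{B/K}$, where $e_{K,k}$ is the expected sum of the $k$ largest of $K$ independent standard normals. Its local efficiency, measured in sample size, is thus exactly $e_{K,k}^2/(Kc_{K,k}^2)$. For $k=1$, this is $27/32$ with three arms, about $0.46$ with ten, and about $0.10$ with a hundred. When $K=2k\to\infty$, it tends to $2/\pi$.

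A few batches already capture much of the gain. Suppose $k=1$ and $K>T$, and always sample the leader. An untouched arm then remains at score zero, so the leading score is a random walk reflected at zero. Kac's formula [13], $\mathbb E\max_{0\le j\le T}S_j=\sum_{j\le T}\mathbb ES_j^+/j$ for a random walk $S_j$, gives

$$\operatorname{slope}=\sqrt{\frac B{2\pi T}}\ \sum_{j=1}^Tj^{-1/2}.$$

With $K=100$ and $T=10$, this is about 80% of the optimal slope. Uniform allocation attains about 32%.

### 4.2 Gaussian priors

We return to the dynamic program of [5], with independent priors $h_a\sim N(\mu_a,\sigma_a^2)$ and general noise variances $s_a^2$. A design has value $V^\pi=\mathbb E\sum_{a\in\hat A}h_a$, and maximizing it is equivalent to minimizing Bayes simple regret. Let $V^*(B)$ be the supremum over designs with budget $B$. Define

$$\gamma_-=\min_a\frac{\sigma_a^4}{s_a^2},\qquad\gamma_+=\max_a\frac{\sigma_a^4}{s_a^2},\qquad\kappa=B\max_a\frac{\sigma_a^2}{s_a^2}.$$

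Thus $\kappa$ is the largest signal-to-noise ratio obtainable by spending the *whole* budget on one arm. In this setting, the cutoff rule uses posterior means as scores.

**Theorem 4.** *For every $\mu$ and $T\ge K$, a cutoff rule with $T$ equal batches and budget $B$ satisfies*

$$u\Big(\mu,\ \frac{\gamma_-B}{(1+\kappa)^2}\Big(1-\frac{K-1}T\Big)\Big)\ \le\ V^{\rm cut}\ \le\ V^*(B)\ \le\ u(\mu,\gamma_+B).$$

*In particular, it is at least as good as every design with budget*

$$\frac{\gamma_-}{\gamma_+}\cdot\frac{1-(K-1)/T}{(1+\kappa)^2}\cdot B.$$

*If all prior means equal $\mu_0$, then for every $T\ge1$,*

$$V^{\rm cut}\ge k\mu_0+\frac{c_{K,k}\sqrt{(1-\varepsilon_T)\gamma_-B}}{1+\kappa}.$$

See Section B.2 for the proof. When $\gamma_-=\gamma_+$, the budget ratio tends to one as $\kappa\to0$ and $T\to\infty$, uniformly in the prior means. The upper bound holds at every noise level and can be evaluated through (4).

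## 5 Comparison with Existing Algorithms

Take $k=1$, identical priors $N(\mu_0,\sigma^2)$ and a common noise variance $s^2$. Put $\gamma=\sigma^4/s^2$. All policies below select the highest posterior mean. By Theorem 4, the relative gain

$$\mathcal R(\pi)=\frac{V^\pi-\mu_0}{c_{K,1}\sqrt{\gamma B}}$$

is at most one for every design. For the cutoff rule it is at least $\sqrt{1-\varepsilon_T}/(1+\kappa)$.

At each epoch, RHO finds the best static allocation of the remaining budget and uses those proportions for the next batch. We assume that it solves this planning problem exactly.

**Proposition 1.**

1. *Fix the batch sizes and let $\kappa\to0$. Under uniform allocation, Gaussian Thompson sampling and its top-two version, $\mathcal R\to e_{K,1}/(c_{K,1}\sqrt K)$. This limit is asymptotic to $\sqrt{\pi\log K/K}$ as $K\to\infty$.*
2. *If $K\ge5$, then $\mathcal R(\mathrm{RHO})\ge0.65/\sqrt{1+\kappa/5}$ for every $\kappa$ and every batch schedule.*
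3. *For every $K\ge3$ there is $\eta_K>0$ such that $\mathcal R(\mathrm{RHO})\le1-\eta_K$ for every $\kappa\le\eta_K$ and every batch schedule.*

See Section B.3 for the proof. The first two parts offer an explanation for the advantage of RHO in the noisy benchmarks of [5]. Under weak signals, posterior sampling stays almost uniform, while planning concentrates on a few arms.

The third part shows that frequent replanning does not make RHO optimal. A static plan spreads effort beyond the two leaders, whereas an adaptive design can wait until another arm reaches the cutoff.

## 6 Discussion

The solution rests on two facts. A single observation is equally valuable on either side of the cutoff. Also, when any one arm moves, the cutoff arm on the opposite side remains next to the cutoff. Together, these let us exchange the order of observations without loss.

The first fact fails when arms have different posterior variances, which is why Theorem 4 has correction factors. The cutoff rule ignores an uncertain arm that stays away from the cutoff, so we do not recommend it for continuous priors with strong signals. Unknown baselines and unequal information rates remain open.

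### 6.1 Related work

**Exact solutions.** The closest result is due to Castañón [3]. He studies a search for exactly one target under a symmetry condition on the observations, and proves that measuring either of the two most likely locations is optimal at every horizon. This covers the case $k=|S|=1$ of Theorem 1(1). Our theorem allows any number of selections, any distribution of the number of good arms, independent priors and all monotone utilities. Theorem 2 also computes the value.

Frazier, Powell and Dayanik [9] prove optimality of the knowledge gradient for two arms. They use the principle that a myopic choice is optimal if it persists after other measurements. Our induction builds on their interchange idea, with a persisting arm that depends on which arm was measured. Adusumilli [1] solves the two-arm minimax problem. Chandrasekaran and Karp [4] solve a two-level problem with infinitely many coins and a confidence target.

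**Brownian models.** The formal Bellman equation of the weak-signal model is $\partial_Bu=\frac12\max_a\partial_a^2u$. For $k=1$, Kobzar, Kohn and Wang [15] solved this equation explicitly in work on prediction with expert advice. The constant $c_{K,1}$ follows from their formula, which we use in Section B.3. We know of no earlier solution for $2\le k\le K-2$.

Ke, Shen and Villas-Boas [14] study Brownian beliefs with sampling costs and optimal stopping. Li, Fan and Hong [17] analyze greedy selection through the boundary-crossing times of individual arms, and Section A.2 uses a two-sided representation of a similar kind. When all arms start tied, the cutoff score is related to perturbed Brownian motion [2], though our proofs do not use that theory.

**Large budgets and computational methods.** Cohen and Zhao [7] prove that rank-based probing is asymptotically optimal for locating several anomalies as the sampling cost vanishes. Komiyama et al. [16] determine the large-budget order of Bayes simple regret. Imbens, Qin and Wager [12] improve on the error exponent of uniform allocation. Degenne [8] and Goldberger [10] establish obstacles to optimality at every instance in unrestricted models, which contrast with Corollary 1. Che et al. [6] and Goldberger and Rudi [11] develop batched methods that handle top-$k$ objectives.

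## References

1. K. Adusumilli. Neyman allocation is minimax optimal for best arm identification with two arms. Preprint, 2022.
2. P. Carmona, F. Petit and M. Yor. Beta variables as times spent in $[0,\infty[$ by certain perturbed Brownian motions. *J. London Math. Soc.* 58, 1998.
3. D. Castañón. Optimal search strategies in dynamic hypothesis testing. *IEEE Trans. Systems, Man, and Cybernetics* 25, 1995.
4. K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. *COLT*, 2014.
5. E. Che and H. Namkoong. Adaptive experimentation at scale: a computational framework for flexible batches. arXiv:2303.11582.
6. E. Che, D. Jiang, H. Namkoong and J. Wang. Optimization-driven adaptive experimentation. arXiv:2408.04570.
7. K. Cohen and Q. Zhao. Active hypothesis testing for anomaly detection. *IEEE Trans. Information Theory* 61, 2015.
8. R. Degenne. On the existence of a complexity in fixed budget bandit identification. *COLT*, 2023.
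9. P. Frazier, W. Powell and S. Dayanik. A knowledge-gradient policy for sequential information collection. *SIAM J. Control Optim.* 47, 2008.
10. M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
11. M. Goldberger and N. Rudi. A simple and general approach to top-$k$ selection. arXiv:2610.26407.
12. G. Imbens, C. Qin and S. Wager. Admissibility of completely randomized trials: a large-deviation approach. arXiv:2506.05329.
13. M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.* 21, 1954.
14. T. Ke, Z.-J. Shen and J. M. Villas-Boas. Search for information on multiple products. *Management Science* 62, 2016.
15. V. Kobzar, R. Kohn and Z. Wang. New potential-based bounds for prediction with expert advice. *COLT*, 2020.
16. J. Komiyama, K. Ariu, M. Kato and C. Qin. Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.
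17. Z. Li, W. Fan and L. J. Hong. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951.
18. I. Gradshteyn and I. Ryzhik. *Table of Integrals, Series, and Products.* 7th edition, 2007.
19. D. Widder. *The Laplace Transform.* Princeton, 1941.

## A Derivations of the Exact Solution

### A.1 Proof of Theorem 1

Let $\xi\sim N(0,b)$ and $P_af(x)=\mathbb Ef(x+\xi e_a)$. Define

$$U_0(x)=\max_AG(x,A),\qquad U_{t+1}=\max_aP_aU_t.$$

These functions grow at most exponentially, so all expectations are finite and the operators $P_a$ commute. By backward induction, the best unsplit design has value $e^{-\Delta^2Tb/2}U_T(x)$. By (3), exchanging a selected arm for one with at least as high a score never lowers $G$. Hence every top-$k$ set attains $U_0(x)$.

Fix any $x$ and any ranking consistent with it. Let $A$ be its top-$k$ set, let $a$ have rank $k$, and let $a'$ have rank $k+1$. We claim that for every $t\ge0$,

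$$P_jU_t(x)\le P_aU_t(x)\quad(j\notin A),\qquad P_jU_t(x)\le P_{a'}U_t(x)\quad(j\in A).\tag{6}$$

Taking $j=a'$ and $j=a$ shows that the two right sides are equal. So (6) says that both cutoff arms attain $U_{t+1}(x)$, which proves part 1.

**Base case.** Let $j\notin A$ and $D(x)=G(x,A-a+j)-G(x,A)$. After the score of $j$ moves, either $A$ or $A-a+j$ is a top-$k$ set. Therefore

$$P_jU_0(x)=P_jG(x,A)+\mathbb E\,D(x+\xi e_j)^+.$$

By (2), the first term equals $P_aG(x,A)$. By (3), $D(x+\xi e_j)=D(x-\xi e_a)$. Since $\xi$ is symmetric,

$$P_jU_0(x)=P_a\big[\max\{G(\cdot,A),\,G(\cdot,A-a+j)\}\big](x)\le P_aU_0(x).$$

For $j\in A$, the same argument applies with the sets $A$ and $A-j+a'$, and with $a'$ in place of $a$.

**Induction.** Assume (6) for $t-1$, at all states and all consistent rankings. Let $j\notin A$. Move the score of $j$, keeping the relative order of the other arms. Arm $a$ then has rank $k$ or $k+1$. The induction hypothesis gives

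$$U_t(x+\xi e_j)=P_aU_{t-1}(x+\xi e_j)\quad\text{for every value of }\xi.$$

It follows that

$$P_jU_t(x)=P_jP_aU_{t-1}(x)=P_aP_jU_{t-1}(x)\le P_aU_t(x).$$

If $j\in A$, then $a'$ has rank $k$ or $k+1$ after $j$ moves, and the same calculation applies. This proves (6).

**Arbitrary designs.** Represent the arms by independent Brownian motions with drifts $h_a$. A design reads successive increments of these paths. Given the values of a path at multiples of $b$, the pieces in between are Brownian bridges whose laws do not depend on $h$.

An unsplit design can therefore simulate any design $\pi$. It samples a new block of length $b$ only when $\pi$ needs part of that block, and it generates the bridge privately. If $\pi$ has budget $(T-K+1)b$, the number of blocks is

$$\sum_a\lceil N_a/b\rceil<N/b+K\le T+1.$$

So at most $T$ blocks are used. Give any remaining batches to arm 1, and output the selection of $\pi$.

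The simulator has sampled some increments that $\pi$ did not read. Under $h=0$, given the history of $\pi$, these are independent centered Gaussians with variances determined by that history. By (2), they leave (1) unchanged. Thus $J(\pi)\le J_T^b(x)$. The other inequality in part 2 holds by the definition of $\mathcal V$. ∎

### A.2 Proof of Theorem 2

Let $W_1,\dots,W_K$ be independent standard Brownian motions started at $x_1,\dots,x_K$. On these paths, run the cutoff rule that always samples rank $k$, with batch size $b$. Let $Y(n)$ be the scores and $A_n$ the top-$k$ set after $n$ steps. The ranking changes only when the sampled arm strictly passes another arm.

Since only rank $k$ moves, $Y_{(i)}(n)$ is nondecreasing in $n$ for $i<k$ and nonincreasing for $i>k$.

**Decomposing the value.** Put

$$d_n=\sum_{i>k}\big[Y_{(i)}(n-1)-Y_{(i)}(n)\big].$$

This is the distance by which the sampled arm falls below the former rank $k+1$, and it is zero if the arm does not fall below. By (3),

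$$G(Y(n),A_n)-G(Y(n),A_{n-1})=\psi(d_n)\,H(Y(n-1)).$$

Using (2) and telescoping,

$$J_T^b(x)-U_0(x)=\sum_{n=1}^T\mathbb E\big[e^{-\Delta^2nb/2}\,\psi(d_n)\,H(Y(n-1))\big].$$

For $i>k$ and $y<x_{(i)}$, let $n=n(i,y)$ be the first step with $Y_{(i)}(n)<y$. Writing each decrement as an integral over the levels it crosses gives

$$J_T^b(x)-U_0(x)=\sum_{i>k}\int_{-\infty}^{x_{(i)}}\mathbb E\Big[\mathbf 1\{n\le T\}\,e^{-\Delta^2nb/2}\,\frac{\psi(d_n)}{d_n}\,H(Y(n-1))\Big]dy.\tag{7}$$

**The state at a crossing.** Fix $i>k$ and $y<x_{(i)}$, with $y$ different from every $x_a$. Define

$$\tau_a=\inf\{t:W_a(t)\le y\},\qquad M_a=\max_{t\le\tau_a}W_a(t).$$

Let $Z$ be the $k$-th largest of the $M_a$, and put

$$\Theta=\sum_a\min\big(\tau_a,\ \inf\{t:W_a(t)>Z\}\big).$$

**Lemma 1.** *Almost surely, as $b\to0$, we have $nb\to\Theta$ and $d_n\to0$, and the ordered scores of $Y(n-1)$ converge to $x^{y,Z}$.*

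*Proof.* The following hold almost surely.

- Each path started above $y$ hits $y$ and takes values below $y$ immediately afterward.
- The maxima $M_a$ of these paths are distinct.
- For $a\ne j$, the first time $W_a\ge M_j$ equals the infimum of the times with $W_a>M_j$. This uses the independence of $M_j$ and $W_a$.

Work on this event. Through step $n$, each sampled arm starts its batch at a score of at least $y$. Let $t_a^b$ be the time spent on arm $a$ before step $n$. The first property implies that $n$ is finite for small $b$ and that $\limsup t_a^b\le\tau_a$. All relevant times are thus bounded, so the oscillation of a path within one batch tends uniformly to zero. In particular, $d_n\to0$.

Let $z_b=\max_{l<n}Y_{(k)}(l)$. Take any subsequence along which $t_a^b\to t_a$, $z_b\to z$, and the ranking at step $n-1$ is fixed. Call the first $k-1$ arms in that ranking *upper* and the other $m+1$ arms *lower*. Every batch starts at a score of at most $z_b$. Hence

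$$W_a\le z\text{ on }[0,t_a]\quad\text{whenever }t_a>0.\tag{8}$$

At step $n$, the arm of rank $k$ crosses $y$ downward. So $Y_{(k)}(n-1)\to y$, and every lower arm has $W_a(t_a)\le y$. Thus $t_a=\tau_a$ for lower arms. They also satisfy $M_a\le z$, by (8) if $x_a>y$ and trivially otherwise.

At the step attaining $z_b$, there are $k$ scores of at least $z_b$. So at least $k$ arms have $M_a\ge z$. Since at least $m+1$ arms have $M_a\le z$, we conclude that $z=Z$ and that $Z=M_j$ for a lower arm $j$.

Monotonicity of the upper order statistics gives $W_a(t_a)\ge Z$ for every upper arm. By (8) and the third property, $t_a=\inf\{t:W_a(t)>Z\}\le\tau_a$ for these arms.

Thus $\sum_at_a=\Theta$. Upper arms end at $\max(x_a,Z)$ and lower arms at $\min(x_a,y)$, which gives the ordered vector $x^{y,Z}$. These limits do not depend on the subsequence. ∎

**Passing to the limit.** The variable $\Theta$ has no atoms. To see this, fix the identity of $j$ and of the upper arms. At least $k+1$ arms start above $y$, so some lower arm $c\ne j$ does. On this event, $\Theta$ equals $\tau_c$ plus a function of the other paths, and $\tau_c$ has a density.

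Let $b\to0$ with $Tb\to B$. Put $W^*=\max_a\max_{t\le B+1}|W_a(t)|$. The integrand in (7) is eventually bounded by $Ce^{CW^*}\mathbf 1\{y\ge-W^*\}$, for a constant $C$ independent of $b$ and $y$. Dominated convergence gives

$$J_T^b(x)\to U_0(x)+\int_{-\infty}^{x_{(k+1)}}q(y)\,\mathbb E\big[\mathbf 1\{\Theta\le B\}\,e^{-\Delta^2\Theta/2}H(x^{y,Z})\big]dy.\tag{9}$$

By Theorem 1, $\mathcal V(x,B)$ lies between $J^b_{\lfloor B/b\rfloor}(x)$ and $J^b_{\lceil B/b\rceil+K-1}(x)$. So the limit in (9) is $\mathcal V(x,B)$. Integrating against $\lambda e^{-\lambda B}dB$ turns the expectation in (9) into $\mathbb E[e^{-\omega^2\Theta/2}H(x^{y,Z})]$.

**Computing the transform.** Let $\tau_a^z$ be the exit time of $W_a$ from $(y,z)$, which is zero if the path starts outside. The standard two-sided exit formulas give, for almost every $z$,

$$\mathbb E[e^{-\omega^2\tau_a^z/2};M_a>z]=\alpha_a,\qquad\mathbb E[e^{-\omega^2\tau_a/2};M_a<z]=\beta_a.$$

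For $y<x_j<z$, differentiation gives

$$\mathbb E[e^{-\omega^2\tau_j/2};M_j\in dz]=\partial_z\beta_j\,dz=\frac{\omega\,\alpha_j}{\sinh\omega(z-y)}\,dz.$$

Split according to the arm $j$ attaining $Z$ and the set $A$ formed by $j$ and the upper arms. By independence, each such pair contributes

$$\frac{\omega}{\sinh\omega(z-y)}\prod_{a\in A}\alpha_a\prod_{a\notin A}\beta_a\,dz$$

to $\mathbb E[e^{-\omega^2\Theta/2};Z\in dz]$. The product vanishes unless $A$ contains all arms starting above $z$ and none starting below $y$. Every such $A$ contains exactly $p(z)$ arms starting in $(y,z)$, and these are the possible choices of $j$. Summing proves (4). ∎

### A.3 Proof of Corollary 2

**Part 1.** Brownian scaling gives $u(0,B)=c\sqrt B$ for some $c$. Apply (4) with $x=0$, $\lambda=1/2$ and $\ell=-y$:

$$c\sqrt{\frac\pi2}=\frac{K!\,I}{\Gamma(k)\Gamma(m)},\qquad I=\int_0^\infty\!\!\int_0^\infty\frac{\sinh^k\ell\ \sinh^mz}{\sinh^{K+1}(\ell+z)}\,dz\,d\ell.$$

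The substitution $r=\coth\ell$, $v=\coth z$ yields

$$I=\int_1^\infty\!\!\int_1^\infty\frac{(r^2-1)^{(m-1)/2}(v^2-1)^{(k-1)/2}}{(r+v)^{K+1}}\,dr\,dv.$$

Insert $K!\,(r+v)^{-K-1}=\int_0^\infty t^Ke^{-t(r+v)}dt$. We use two identities for the modified Bessel function $\mathsf K$ [18, 8.432.3 and 6.576.4]:

$$\int_1^\infty e^{-tr}(r^2-1)^{(m-1)/2}dr=\frac{\Gamma(\frac{m+1}2)}{\sqrt\pi}\Big(\frac2t\Big)^{m/2}\mathsf K_{m/2}(t),$$

$$\int_0^\infty t^{K/2}\,\mathsf K_{k/2}(t)\,\mathsf K_{m/2}(t)\,dt=\frac{2^{K/2-2}\sqrt\pi\ \Gamma(\frac{K+1}2)\Gamma(\frac{k+1}2)\Gamma(\frac{m+1}2)}{\Gamma(\frac K2+1)}.$$

They give

$$K!\,I=\frac{2^{K-2}\,\Gamma(\frac{k+1}2)^2\,\Gamma(\frac{m+1}2)^2\,\Gamma(\frac{K+1}2)}{\sqrt\pi\ \Gamma(\frac K2+1)}.$$

Apply the duplication formula $\Gamma(d)=2^{d-1}\Gamma(\frac d2)\Gamma(\frac{d+1}2)/\sqrt\pi$ with $d=k$ and $d=m$. The result is $c=\chi_k\chi_m/\chi_{K+1}$.

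**Part 2.** Take $x=0$, $w=\binom Kk^{-1}\mathbf 1\{\cdot=k\}$ and $\phi=\mathbf 1\{\cdot\ge k\}$. Then

$$H(x^{-\ell,z})=2\Delta\binom Kk^{-1}e^{\Delta[(k-1)z+(m-1)\ell]},$$

and (4) becomes (5).

By (9), $P^*$ is continuous and nondecreasing. It tends to one because uniform allocation is consistent. The last term of (5) is therefore the Laplace transform of the positive measure $dP^*$, whose tail is $1-P^*(B)$.

The integrand in (5) is integrable at the origin. For $\ell+z\ge1$, it is bounded by a constant times

$$\exp\big\{[\Delta(k-1)-\omega(k+1)]z+[\Delta(m-1)-\omega(m+1)]\ell\big\},$$

and it is comparable to this expression when $\ell,z\ge1$. The same upper bound holds for complex $\omega$ near the positive axis, with $\operatorname{Re}\omega$ in the exponent.

The last term of (5) is thus analytic near every real $\omega>\omega_*=\Delta(M-1)/(M+1)$, and it diverges as $\omega\downarrow\omega_*$. When $M=1$, the divergence follows from scaling, since the term is proportional to $1/\omega$.

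We use two facts from [19, Chapter II]. The Laplace transform of a positive measure is singular at its abscissa of convergence. A negative abscissa equals the upper exponential rate of the measure's tail. Here the abscissa is $(\omega_*^2-\Delta^2)/2=-2\Delta^2M/(M+1)^2$. ∎

## B Proofs for Underpowered Experiments

### B.1 Proof of Theorem 3

Put $Q=\sum_aN_ah_a^2\le B\|h\|_\infty^2$. The likelihood ratio of $\theta h$ to $0$ is $L_\theta=\exp(\theta\langle h,X\rangle-\theta^2Q/2)$, and

$$\partial_\theta^2L_\theta=\big[(\langle h,X\rangle-\theta Q)^2-Q\big]L_\theta.$$

Under $\theta h$, the variable $\langle h,X\rangle-\theta Q$ is a sum of martingale differences with total conditional variance $Q$. Hence $\mathbb E_0|\partial_\theta^2L_\theta|\le2B\|h\|_\infty^2$. Taylor's formula gives

$$\Big|\mathbb P_h(a\in\hat A)-\mathbb P_0(a\in\hat A)-\sum_jh_j\,\mathbb E_0[X_j;a\in\hat A]\Big|\le B\|h\|_\infty^2.$$

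By symmetry, $\mathbb P_0(a\in\hat A)=k/K$ and $\mathbb E_0[X_a;a\in\hat A]=\operatorname{slope}(\pi)/K$. Also $\sum_a\mathbb E_0[X_j;a\in\hat A]=k\,\mathbb E_0X_j=0$. Each off-diagonal expectation is therefore $-\operatorname{slope}(\pi)/(K(K-1))$, which proves the expansion.

The slope is objective (1) in the weak-signal model at $x=0$, and random relabeling does not change it. Corollary 2 gives its supremum.

For the batching bound, note that an unsplit design may restrict itself to any $K'$ arms, with $k<K'\le K$. By Theorem 1,

$$\operatorname{slope}(\mathrm{cut})^2\ge c_{K',k}^2\,B\Big(1-\frac{K'-1}T\Big).$$

Taking $K'=K$ gives the loss $(K-1)/T$.

Now let $\delta=\sqrt{(k+2)/T}$. We may assume $\delta<1/2$. Put $K'=\lceil\delta T\rceil$, so that $K'>k$ and $(K'-1)/T\le\delta$. If $K'\ge K$, the previous bound suffices. Otherwise, use $c_{K,k}\le\chi_k$ and $d-1\le\chi_d^2\le d$ to obtain

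$$\frac{c_{K',k}^2}{c_{K,k}^2}\ge\frac{K'-k-1}{K'+1}\ge1-\delta.$$

The total loss is at most $2\delta$. ∎

### B.2 Proof of Theorem 4

Suppose arm $a$ has received amount $n$ and now receives amount $v$. By Gaussian conjugacy, as in [5], its posterior mean has a centered Gaussian increment, conditionally independent of the other arms. The variance of this increment is

$$d=\frac{(\sigma_a^4/s_a^2)\,v}{(1+n\sigma_a^2/s_a^2)\,(1+(n+v)\sigma_a^2/s_a^2)}\in\Big[\frac{\gamma_-v}{(1+\kappa)^2},\ \gamma_+v\Big].\tag{10}$$

The posterior means of any design therefore evolve as the scores of a weak-signal design with initial state $\mu$ and budget $\gamma_+B$. Its value is the expected sum of the selected posterior means. This proves $V^*(B)\le u(\mu,\gamma_+B)$.

For the lower bound, define $U_t$ as in Section A.1 for the weak-signal model, with step variance $b'=\gamma_-B/(T(1+\kappa)^2)$. Each $U_t$ is convex. At any state $x$, a cutoff arm $a$ and a variance $d\ge b'$ satisfy

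$$\mathbb E\,U_t(x+\sqrt d\,Ze_a)\ge\mathbb E\,U_t(x+\sqrt{b'}\,Ze_a)=U_{t+1}(x),$$

where $Z$ is standard normal and the equality follows from (6). By (10), every batch has $d\ge b'$. Induction gives $V^{\rm cut}\ge U_T(\mu)$.

Theorem 1 now gives the first lower bound, and Theorem 3 gives the bound for equal prior means. The budget comparison follows by applying the upper bound at the smaller budget. ∎

### B.3 Proof of Proposition 1

**Part 1.** Each allocation rule is a continuous function of the standardized posterior state $((\mu_t-\mu_0)/\sigma,\ \sigma_t/\sigma)$. It is uniform at $(0,\mathbf 1)$. As $\kappa\to0$, the state converges to that point in probability at every epoch.

Realize the posterior increments using a fixed array of standard normals. By (10), the normalized final means $(\mu_T-\mu_0)/\sqrt{\gamma B}$ converge in $L^2$ to a vector with law $N(0,I/K)$. This gives the limit. The last assertion uses $e_{K,1}\sim\sqrt{2\log K}$.

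**Part 2.** Che and Namkoong [5] prove that the Bayes value of RHO is at least that of every static allocation. By (10), splitting the budget equally among five arms gains at least $e_{5,1}\sqrt{\gamma B/(5+\kappa)}$. Now use $e_{5,1}>1.162$ and $c_{K,1}<\sqrt{2/\pi}$.

**Part 3.** Rescale time to $[0,1]$, and reveal each batch continuously at its allocation rates $\rho_a(t)$. Let $Y(t)$ be the posterior means, centered at $\mu_0$ and divided by $\sqrt{\gamma B}$. Its coordinates are orthogonal continuous martingales. By (10), their variance rates lie in $[\rho_a/(1+\kappa)^2,\rho_a]$.

*The loss from sampling away from the cutoff.* We use the potential of [15]:

$$f(x,r)=\frac1K\sum_ax_a+\sum_{j=1}^{K-1}\frac{\mathbb E|D_j+\sqrt r\,Z|}{j(j+1)},\qquad D_j=\sum_{i\le j}\big(x_{(i)}-x_{(j+1)}\big),$$

with $Z$ standard normal. It satisfies $f(x,0)=\max_ax_a$ and $f(0,1)=c_{K,1}$.

For $r>0$, this function is symmetric and is smooth on each region with a fixed ordering. Its normal derivative vanishes where $x_{(i)}=x_{(i+1)}$. For $i=1$ this holds because $D_1=0$, and for $i\ge2$ the terms $j=i-1$ and $j=i$ cancel. Hence $f$ is $C^2$ in $x$.

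Let $\varphi_r$ be the $N(0,r)$ density. For an arm $a$ of rank $i$, differentiation gives $\partial_a^2f\ge0$ and

$$\Lambda_a:=\partial_rf-\tfrac12\partial_a^2f=\sum_{j<i}\frac{\varphi_r(D_j)-\varphi_r(D_{i-1})}{j(j+1)}.$$

Every summand is nonnegative, since $0\le D_1\le D_2\le\cdots$. Itô's formula yields

$$c_{K,1}-\mathbb E\max_aY_a(1)\ \ge\ \mathbb E\int_0^1\sum_a\rho_a(t)\,\Lambda_a(Y(t),1-t)\,dt.\tag{11}$$

*RHO initially samples at least three arms.* As the elapsed time, the state and $\kappa$ tend to zero, the normalized planning objective converges uniformly in $\rho$ to

$$F(\rho)=\mathbb E\max_a\sqrt{\rho_a}\,Z_a,$$

where the $Z_a$ are independent standard normals. The expected maximum of three centered jointly Gaussian variables is the sum of the standard deviations of their pairwise differences, divided by $2\sqrt{2\pi}$.

An allocation supported on two arms thus has $2\sqrt{2\pi}\,F\le1+\sqrt2$. Equal allocation to three arms has $2\sqrt{2\pi}\,F\ge\sqrt6$, which is larger. By compactness, there is $\eta\in(0,1)$ with the following property: whenever $t$, $\|Y(t)\|_\infty$ and $\kappa$ are at most $\eta$, every optimal plan gives a share of at least $\eta$ to three arms.

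Put $t_0=\eta^2/2$. Since $\mathbb E\|Y(t_0)\|_2^2\le t_0$, Doob's inequality shows that $\|Y\|_\infty\le\eta$ throughout $[0,t_0]$ with probability at least $1/2$. On that event, every batch in progress during $[0,t_0]$ has three such shares.

*The sampled arms separate.* Apply the Itô–Tanaka formula to $g(Y_a-Y_j)$, where $g''=\mathbf 1_{(-\epsilon,\epsilon)}$ and $g(0)=g'(0)=0$. We have $g(y)\le\epsilon|y|$ and $\mathbb E|Y_a(1)-Y_j(1)|\le1$. When $\rho_a,\rho_j\ge\eta$, the variance rate of the difference is at least $\eta/2$. Hence

$$\mathbb E\int_0^1\mathbf 1\{|Y_a-Y_j|<\epsilon,\ \rho_a\ge\eta,\ \rho_j\ge\eta\}\,dt\le\frac{4\epsilon}\eta.$$

Choose $\epsilon=\eta t_0/(8K^2)$ and sum over pairs. For an expected time of at least $t_0/4$ within $[0,t_0]$, we have $\|Y\|_\infty\le\eta$, and three arms with shares at least $\eta$ are pairwise at least $\epsilon$ apart.

The lowest of these three arms has rank $i\ge3$, with $D_{i-1}\ge D_1+2\epsilon$ and $D_1\le2\eta$. For that arm,

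$$\Lambda_a\ge\frac12\min_{0\le d\le2\eta,\ 1/2\le r\le1}\big[\varphi_r(d)-\varphi_r(d+2\epsilon)\big]>0.$$

The right side of (11) is therefore bounded below by a positive constant that depends only on $K$. ∎
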